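\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\nN}{\mathcal{NN}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\bs}{\mathbf s}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\conv}{conv}

\title{Optimal activation functions for norm constrained\\ deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

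\begin{document}
\maketitle

\begin{abstract}
We ask which activation function gives the smallest approximation error to neural networks with $L$ hidden layers whose weight norms have product at most $K$. For functions of $d$ variables with smoothness $r<\tau_L$, we prove that the best possible error is $K^{-r/(\tau_L-r)}$ up to logarithmic factors, where
\[
\tau_L=\frac{1+q+\dots+q^{L}}{1+q+\dots+q^{L-1}},\qquad q=\frac d2 .
\]
The lower bound holds for every Lipschitz activation and every width, and it improves the known Rademacher bound by a power of $K$ at each depth. The upper bound is attained, for all $d$, $r$ and $L$, by one explicit increasing $C^1$ activation. ReLU, tanh and GELU are suboptimal at every depth. We also determine the exponent when the activation of each neuron may be fitted to the target.
\end{abstract}

\noindent\textbf{Keywords:} Approximation theory, norm constraints, activation functions, metric entropy.\\
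\textit{MSC}: 41A25, 41A46, 68T07.

\section{Introduction}

A neural network of depth $L\ge1$ is a function $\phi=z_L:\R^d\to\R$ computed by the recursion
\begin{equation}\label{eq:nn}
z_0(x)=A_0x+b_0,\qquad z_{\ell+1}(x)=A_{\ell+1}\,\sigma\bigl(z_\ell(x)\bigr)+b_{\ell+1},\quad \ell=0,\dots,L-1,
\end{equation}
where the activation function $\sigma$ acts entrywise. Its width $W$ is the largest number of neurons in a hidden layer. The network is \emph{norm constrained} if
\begin{equation}\label{eq:K}
\prod_{\ell=0}^L\max\bigl\{1,\|(A_\ell,b_\ell)\|\bigr\}\le K,
\end{equation}
where $\|\cdot\|$ is the largest $1$-norm of a row. This product controls the Lipschitz constant and the Rademacher complexity independently of the width \cite{GRS}. It is therefore a natural measure of size for very wide networks.

Without a constraint, every continuous non-polynomial activation gives a universal approximator \cite{LLPS}. When size is measured by the number of neurons, specially designed activations are far more efficient than the usual ones \cite{MP}. Li, Shen, Yang and Zhang \cite{LSYZ} recently found an activation with the optimal trade-off between width and parameter magnitude for smoothness at most one. Their lower bound vanishes as the width grows, so it does not describe the limitation imposed by \eqref{eq:K}.

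Approximation under \eqref{eq:K} was introduced by Jiao, Wang and Yang \cite{JWY} for ReLU networks. For functions of smoothness $r$ on $[0,1]^d$, they proved that the worst-case error is $O(K^{-r/(d+1)})$ for large enough networks, and at least of order
\begin{equation}\label{eq:rad}
(K^2L)^{-r/(d-2r)}\qquad\text{if } d>2r .
\end{equation}
Building on Bach \cite{Bach}, Yang and Zhou \cite{YZ} improved the upper bound to $K^{-2r/(d+3-2r)}$, for $r<(d+3)/2$, with one hidden layer. The preprint \cite{Sep} shows that a second ReLU layer can improve this exponent. Entropy bounds for deep norm constrained classes are given in \cite{BK,NN}, and sharp ones for shallow classes in \cite{SX}. Norm constrained networks with trainable $1$-Lipschitz activations are studied in \cite{NGBU}.

Our starting point is the work of Maiale, Trofimova and De Marinis \cite{MTD}. They consider \eqref{eq:K} for general activations with derivative in $[0,1]$, and they let different neurons use different activations. Under a local smoothness assumption, they recover \eqref{eq:rad} and state an upper bound of order $W^{-r/d}+K^{-1}$ for $K\gtrsim W$. In both bounds the activation affects only the constants. This suggests the following question.
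\begin{quote}
\emph{Under a norm constraint, which activation function is the best one, and does it reach the barrier \eqref{eq:rad}?}
\end{quote}

We answer it, up to logarithmic factors, in every dimension and at every depth. The best error is $K^{-r/(\tau_L-r)}$, with $\tau_L$ as in the abstract, and it is attained by
\begin{equation}\label{eq:star}
\sigma_\star(t):=\frac t2+\sum_{j=1}^\infty\frac{\sin(\lambda_jt)}{4j^2\lambda_j},\qquad \lambda_j:=2^{j+1}\pi .
\end{equation}
This function is $C^1$ with $0<\sigma_\star'<1$. Since $\tau_L>d/2$, no Lipschitz activation reaches \eqref{eq:rad} at a finite depth. For $d\ge2$, the exponent in \eqref{eq:rad} is the limit of the optimal ones as $L\to\infty$. For example, the best error for Lipschitz targets is $K^{-(1-2^{-L})}$ in dimension four, where \eqref{eq:rad} gives $K^{-1}$. In dimension two it is $K^{-L}$, and \eqref{eq:rad} does not apply.

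\subsection{Outline of the paper}

Section~\ref{sec:prelim} collects the preliminaries and states the results. Section~\ref{sec:upper} proves the upper bound: each layer is used to set the phases of faster oscillations in the next one. Section~\ref{sec:lower} proves the lower bounds by estimating the metric entropy one layer at a time. Section~\ref{sec:train} treats trainable activations. One exceptional shallow case is left to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Neural networks}

Let $\cA$ be the set of $1$-Lipschitz functions $\sigma:\R\to\R$ with $\sigma(0)=0$. A non-constant Lipschitz activation can be brought into $\cA$ by subtracting a constant and rescaling. At fixed depth this changes $K$ only by a constant factor, so we work in $\cA$ throughout.

\begin{definition}
For $\Sigma\subset\cA$, we denote by $\nN_\Sigma(W,L,K)$ the set of networks \eqref{eq:nn} of width at most $W$ that satisfy \eqref{eq:K} and in which each neuron takes its activation from $\Sigma$. We regard them as functions on $[0,1]^d$. The value $W=\infty$ stands for the union over all finite widths, and we write $\nN_\sigma$ if $\Sigma=\{\sigma\}$.
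\end{definition}

We set $B_\ell(\Sigma):=\nN_\Sigma(\infty,\ell,1)$, so that $B_0=\{w\cdot x+b:\|w\|_1+|b|\le1\}$. Placing networks in parallel does not change the norms of their rows. Hence
\begin{equation}\label{eq:hull}
B_{\ell+1}=\conv\cD_{\ell+1},\qquad \cD_{\ell+1}:=\{\pm1\}\cup\{\pm\,\sigma\circ g:\ \sigma\in\Sigma,\ g\in B_\ell\}.
\end{equation}
All these functions are bounded by $1$ and are $1$-Lipschitz with respect to $\|\cdot\|_\infty$.

\begin{proposition}\label{prop:scale}
Let $\sigma_\lambda(t):=\sigma(\lambda t)/\lambda$ and $\Sigma^K:=\{\sigma_\lambda:\sigma\in\Sigma,\ 1\le\lambda\le K\}\subset\cA$. Then
\[
K B_L(\Sigma)\subset\nN_\Sigma(\infty,L,K)\subset K B_L(\Sigma^K).
\]
\end{proposition}

\begin{proof}
For the first inclusion, we multiply the last layer by $K$. For the second, let $\kappa_\ell$ be the product of the factors with indices $0,\dots,\ell$ in \eqref{eq:K}. Then
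\[
\frac{z_{\ell+1}}{\kappa_{\ell+1}}=\frac{\kappa_\ell}{\kappa_{\ell+1}}\Bigl(A_{\ell+1}\,\sigma_{\kappa_\ell}\Bigl(\frac{z_\ell}{\kappa_\ell}\Bigr)+\frac{b_{\ell+1}}{\kappa_\ell}\Bigr).
\]
By induction, every entry of $z_\ell/\kappa_\ell$ lies in $B_\ell(\Sigma^K)$.
\end{proof}

The next proposition shows that polynomial width suffices for any polynomial accuracy.

\begin{proposition}\label{prop:width}
For every integer $n\ge1$, each $\phi\in\nN_\Sigma(\infty,L,K)$ is within uniform distance $K/n$ of $\nN_\Sigma((n^d+1)^L,L,K)$.
\end{proposition}

\begin{proof}
We divide $[0,1]^d$ into $n^d$ equal cubes. By Carath\'eodory's theorem, each row of $A_1,\dots,A_L$ can be replaced by a row with at most $n^d+1$ nonzero entries and no larger $1$-norm, without changing its output at the centers of the cubes. We then delete the neurons that are not connected to the output. The old and new networks are $K$-Lipschitz and agree at the centers.
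\end{proof}

\subsection{Metric entropy and Gaussian complexity}

For $\cF\subset L^2([0,1]^d)$, let $H(\cF,\eps)$ be the logarithm of the least number of $L^2$ balls of radius $\eps$ that cover $\cF$. Let $(X_f)$ be the centered Gaussian process with $\E X_fX_g=\langle f,g\rangle$. The \emph{Gaussian complexity} $\cG(\cF)$ is the supremum of $\E\max_{f\in F}X_f$ over finite $F\subset\cF$. By linearity, $\cG(\conv\cF)=\cG(\cF)$.

We use the inequalities of Sudakov and Dudley \cite[Chapters 7 and 8]{Ver}. If $\cF$ lies in a ball of radius $\delta$, then, with absolute constants and for all $\eps>0$,
\begin{equation}\label{eq:SD}
c\,\eps\sqrt{H(\cF,\eps)}\le\cG(\cF)\le C\int_0^\delta\sqrt{H(\cF,t)}\,dt .
\end{equation}
We also use that an $n$-dimensional ball of radius $\delta$ is covered by $(3\delta/\eps)^n$ balls of radius $\eps\le\delta$.

\medskip\noindent\textbf{Notations.} Unless stated otherwise, the constants $c,C>0$ depend only on $d$, $r$ and the depth, and may change from line to line. For quantities depending on a parameter $Z\ge1$, which will be $K$, $M$ or $N$, we write $X\lessapprox Y$ if $X\le CY\log^C(2+Z)$. For a multi-index $\bs$, we write $|\bs|$ for its order.

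\subsection{Main results}

\begin{definition}
Let $r=m+\beta$, with $m\ge0$ an integer and $\beta\in(0,1]$. We denote by $\Lip_r$ the set of restrictions to $[0,1]^d$ of functions $f\in C^m(\R^d)$ such that $|\partial^\bs f|\le1$ for $|\bs|\le m$ and $|\partial^\bs f(x)-\partial^\bs f(y)|\le\|x-y\|_\infty^\beta$ for $|\bs|=m$. The approximation error of a class $\Phi$ is
\[
\cE(\Lip_r,\Phi):=\sup_{f\in\Lip_r}\inf_{\phi\in\Phi}\|f-\phi\|_\infty .
\]
\end{definition}

All our exponents come from iterating the map
\[
T(\tau):=q+1-\frac q\tau,\qquad q:=\frac d2 .
\]
It is strictly increasing, and $\tau-T(\tau)=(\tau-1)(\tau-q)/\tau$. Thus an orbit that starts at $\tau\ge\max\{1,q\}$ is non-increasing and tends to $\max\{1,q\}$. We denote by $\tau_L^-$, $\tau_L$ and $\tau_L^+$ the orbits that start, for $L=1$, at $(d+1)/2$, $(d+2)/2$ and $(d+3)/2$. Since $1/(T(\tau)-q)=1+q/(\tau-q)$, they are given, with $S_L:=1+q+\dots+q^{L-1}$, by
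\[
\tau_L^-=q+\frac1{S_L+q^{L-1}}\quad<\quad\tau_L=q+\frac1{S_L}\quad<\quad\tau_L^+=q+\frac1{S_L-q^{L-1}/3}.
\]

\begin{theorem}\label{thm:main}
Let $d,L\ge1$, $r>0$ and $K\ge2$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bound.} If $r<\tau_L$, there is a constant $C$ such that, for all $W\ge K^C$,
\[
\cE\bigl(\Lip_r,\nN_{\sigma_\star}(W,L,K)\bigr)\lessapprox K^{-r/(\tau_L-r)} .
\]
If $r>\tau_L$, then $\cE(\Lip_r,\nN_{\sigma_\star}(\infty,L,K))=0$ for all large $K$.
\item \textbf{Lower bound.} If $r<\tau_L$, then every finite set $\Sigma\subset\cA$ satisfies
\[
\cE\bigl(\Lip_r,\nN_\Sigma(\infty,L,K)\bigr)\gtrapprox K^{-r/(\tau_L-r)} .
\]
The constants depend on $\Sigma$ only through its cardinality.
\end{enumerate}
\end{theorem}

In particular, the lower bound holds even if the activation is designed for the given $K$. The second theorem explains the form of $\sigma_\star$. An activation that is optimal for all $r$ must have a derivative that is neither of bounded variation nor H\"older continuous.

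\begin{theorem}\label{thm:sub}
Let $\sigma\in\cA$, $0<r<\tau_L$ and $K\ge2$. The following bounds hold with constants that also depend on $\sigma$.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma'$ has bounded variation on $\R$, then
\[
\cE\bigl(\Lip_r,\nN_\sigma(\infty,L,K)\bigr)\gtrapprox K^{-r/(\tau^+_L-r)} .
\]
\item If $\sigma'$ is $\alpha$-H\"older on $\R$ with $0<\alpha\le1$, and $a:=\alpha/S_L$, then
\[
\cE\bigl(\Lip_r,\nN_\sigma(\infty,L,K)\bigr)\gtrapprox K^{-(1+a)r/(\tau_L+a-r)} .
\]
\end{enumerate}
\end{theorem}

The first bound exceeds the optimal error by a power of $K$ for every $r<\tau_L$. It covers ReLU, LeakyReLU, tanh, the logistic function, softplus, GELU and SiLU. The second exceeds it by a power of $K$ when $r>\tau_L-1$. We do not claim that these two bounds are sharp.

Finally, we take $\Sigma=\cA$, so that the activation of each neuron may be fitted to the target.

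\begin{theorem}\label{thm:train}
Let $\tau:=\tau_L^-$ if $L\ge2$ or $d=1$, and $\tau:=\tau_1=(d+2)/2$ if $L=1$ and $d\ge2$. If $0<r<\tau$, there is a constant $C$ such that, for all $K\ge2$ and $W\ge K^C$,
\[
K^{-r/(\tau-r)}\lessapprox\cE\bigl(\Lip_r,\nN_\cA(W,L,K)\bigr)\lessapprox K^{-r/(\tau-r)} .
\]
If $r>\tau$, then $\cE(\Lip_r,\nN_\cA(\infty,L,K))=0$ for all large $K$.
\end{theorem}

Training the activations therefore does not improve the exponent of shallow networks when $d\ge2$. For deep networks it is worth exactly one additional layer if $d=2$, and less than one if $d\ge3$.

\begin{remark}
Each element of $\cA$ is the difference of two nondecreasing elements of $\cA$. Hence Theorem~\ref{thm:train} also holds for activations with derivative in $[0,1]$, as in \cite{MTD}. We do not use the upper bound stated in \cite{MTD}. For $d=1$ and $r<\tau_L-1$ it would contradict Theorem~\ref{thm:main}(ii).
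\end{remark}

\section{Upper bound}\label{sec:upper}

In this section $\Sigma$ is any subset of $\cA$ that contains $\sigma_\star$. For a continuous real function $f$ on $[0,1]^d$, we define
\[
\|f\|_{(\ell)}:=\inf\bigl\{t>0:\ f/t\in\overline{B_\ell(\Sigma)}\bigr\}\in[0,\infty],
\]
where the closure is uniform. For complex $f$, we set $\|f\|_{(\ell)}:=\sup_{|z|=1}\|\operatorname{Re}(zf)\|_{(\ell)}$. The balls of this norm are convex and uniformly closed. The triangle inequality therefore extends to uniformly convergent series and to integrals.

We estimate this norm on functions that vary at scale $1/N$, namely on
\[
\cS_N:=\bigl\{f\in C^{d+3}(\R^d,\R):\ |\partial^\bs f|\le N^{|\bs|}\text{ for }|\bs|\le d+3\bigr\},\qquad N\ge1 .
\]
The idea is as follows. Suppose that $\ell$ layers produce $\cS_M$ at cost $M^\tau$. A neuron of the next layer that oscillates at frequency $N$ costs about $N$. If $M=N^{1/\tau}$, then for the same cost we can also choose its phase freely on each of $M^d$ cubes. The neuron thus serves all the cubes at once. A cube carries $(N/M)^d$ degrees of freedom, and fitting them costs the square root of this number. The total cost is $N(N/M)^q=N^{T(\tau)}$.

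We fix $\gamma\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\gamma\le1$ and $\gamma=1$ on $[-\frac14,\frac14]^d$.

\subsection{Approximation of oscillating functions}

For a series $P(x)=\sum_wp_we^{iw\cdot x}$ with countably many frequencies $w\in\R^d$, we set
\[
[P]_N:=\sum_w|p_w|\,(1+|w|/N)^2 .
\]
This quantity satisfies $[PP']_N\le[P]_N[P']_N$.

\begin{lemma}\label{lem:osc}
Let $\ell\ge0$ and let $g$ be real.
\begin{enumerate}[label=(\roman*)]
\item $\|g\|_{(\ell+1)}\le4\|g\|_{(\ell)}$.
\item If $\|g\|_{(\ell)}\le R$ and $R\ge N\ge2$, then $\|Pe^{ig}\|_{(\ell+1)}\le C[P]_N\,R\log^2R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:star} and orthogonality,
\[
t=2\int_{-1/2}^{1/2}\sigma_\star(t+u)\,du,\qquad
\sin(\lambda_jt)=8j^2\lambda_j\int_{-1/2}^{1/2}\sigma_\star(t+u)\cos(\lambda_ju)\,du .
\]
If $\|h\|_{(\ell)}\le\frac12$ and $|u|\le\frac12$, then $h+u\in\overline{B_\ell}$, and so $\sigma_\star(h+u)\in\overline{B_{\ell+1}}$. Substituting $t=h$ gives $\|h\|_{(\ell+1)}\le2$, which proves (i), and $\|\sin(\lambda_jh)\|_{(\ell+1)}\le8j^2\lambda_j$.

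For $|z|=1$ we have $\operatorname{Re}(ze^{ig})=\sin(g+b)$ with $|b|\le\pi$. We take the least $j$ with $\lambda_j\ge2(R+\pi)$ and $h=(g+b)/\lambda_j$. This gives $\|e^{ig}\|_{(\ell+1)}\le CR\log^2R$. By (i), $\|g+w\cdot x\|_{(\ell)}\le R+C|w|$, and therefore
\[
\|e^{i(g+w\cdot x)}\|_{(\ell+1)}\le C(1+|w|/N)^2R\log^2R .
\]
Summing over the frequencies of $P$ proves (ii).
\end{proof}

The first layer is handled by the classical Fourier argument, as in \cite{Bar}.

\begin{lemma}\label{lem:first}
Every $f\in\cS_N$ satisfies $\|f\|_{(1)}\lessapprox N^{q+1}$.
\end{lemma}

\begin{proof}
We may assume $N\ge2$. Let $P$ be the Fourier series of $\gamma(x/4)f(x)$ on $[-2,2]^d$, which equals $f$ on $[0,1]^d$. Parseval's identity gives $\sum_w|p_w|^2(1+|w|/N)^{2d+6}\le C$. By the Cauchy--Schwarz inequality,
\[
[P]_N\le C\Bigl(\sum_{w\in(\pi/2)\Z^d}(1+|w|/N)^{-2d-2}\Bigr)^{1/2}\le CN^q .
\]
We conclude by Lemma~\ref{lem:osc}(ii) with $g=0$ and $R=N$.
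\end{proof}

\subsection{From one layer to the next}

For $M\ge1$, $v\in[0,1]^d$ and $j\in\Z^d$, we consider the disjoint cubes
\[
Q_j^{M,v}:=\bigl\{x\in[0,1]^d:\ \|Mx-v-j\|_\infty\le\tfrac14\bigr\}.
\]
At most $(M+2)^d$ of them are nonempty.

\begin{definition}
The \emph{phase cost} $R_\ell(M)$ is the infimum of the numbers $R$ with the following property. For every $v\in[0,1]^d$ and all real numbers $(\varphi_j)$, there is a real function $g$ with $\|g\|_{(\ell)}\le R$ and $e^{ig}=e^{i\varphi_j}$ on $Q_j^{M,v}$ for every $j$.
\end{definition}

We may assume $|\varphi_j|\le\pi$ and take $g=\sum_j\varphi_j\gamma(Mx-v-j)$. Since $g/C\in\cS_M$, this gives
\begin{equation}\label{eq:phase}
R_\ell(M)\le C\sup_{f\in\cS_M}\|f\|_{(\ell)} .
\end{equation}

Since the cubes share their neurons, we need an expansion whose coefficients are all small on every cube. Plane waves do not provide one, because the target may have a different dominant frequency on each cube. The next lemma provides a substitute that the first layer can afford. Its conclusion is a representation of Kashin type \cite{Kas,LV}, and its proof uses almost four-wise independence, in the spirit of \cite{NaNa}.

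\begin{lemma}\label{lem:random}
Let $N\ge2$ and $u\in[0,1]^d$, and let $\cK$ be the set of $k$ with $Q_k^{N,u}\ne\emptyset$. There is a random real function $\theta$, equal to a constant $\theta_k$ on each $Q^{N,u}_k$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every realization satisfies $\|\theta\|_{(1)}\le CN\log^3N$.
\item For every $\cK'\subset\cK$ and $c\in\mathbb C^{\cK'}$, there is a complex random variable $a$ with $|a|\le5\|c\|_2$ and $\E[ae^{i\theta_k}]=c_k$ for all $k\in\cK'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta:=1/(2(N+2)^{2d})$ and $n:=\lceil96\log(1/\delta)\rceil\le C\log N$. We draw $(w_l,b_l)$, $l=1,\dots,n$, independently and uniformly from $[0,2\pi)^d\times[0,2\pi)$, and set
\[
\theta_k:=\frac14\sum_{l=1}^n\cos(w_l\cdot k+b_l),\qquad \theta(x):=\sum_{k\in\Z^d}\theta_k\,\gamma(Nx-u-k).
\]
With $\hat\gamma(\xi)=\int\gamma(y)e^{-i\xi\cdot y}dy$, Poisson's formula reads
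\[
\sum_{k\in\Z^d}e^{iw\cdot k}\gamma(y-k)=\sum_{\nu\in\Z^d}\hat\gamma(w+2\pi\nu)\,e^{i(w+2\pi\nu)\cdot y}.
\]
Since $\hat\gamma$ decays rapidly, $[\theta]_N\le Cn$. Lemma~\ref{lem:osc}(ii) with $g=0$ gives (i).

For (ii), let $(m_k)$ be a nonzero integer vector with $\sum_k|m_k|\le4$. The variable $X=\frac14\sum_km_k\cos(w_1\cdot k+b_1)$ is symmetric, with $|X|\le1$ and $\E X^2=\frac1{32}\sum_km_k^2\ge\frac1{32}$. Since $0\le\cos t\le1-t^2/3$ on $[-1,1]$, we obtain
\[
\Bigl|\E\exp\Bigl(i\sum_km_k\theta_k\Bigr)\Bigr|=(\E\cos X)^n\le e^{-n/96}\le\delta .
\]
For $h\in\mathbb C^{\cK'}$, let $Z_h:=\sum_kh_ke^{i\theta_k}$. We expand its moments and use $\|h\|_1^2\le|\cK|\,\|h\|_2^2$ to get
\[
\E|Z_h|^2\ge\|h\|_2^2-\delta\|h\|_1^2\ge\tfrac12\|h\|_2^2,\qquad
\E|Z_h|^4\le2\|h\|_2^4+\delta\|h\|_1^4\le3\|h\|_2^4 .
\]
By H\"older's inequality, $\E|Z_h|\ge(\E|Z_h|^2)^{3/2}(\E|Z_h|^4)^{-1/2}\ge\|h\|_2/5$. Thus $Z_h\mapsto\sum_kh_kc_k$ is a well-defined linear functional of norm at most $5\|c\|_2$ on a subspace of $L^1$. By the Hahn--Banach theorem it has the form $Z\mapsto\E[aZ]$ with $|a|\le5\|c\|_2$.
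\end{proof}

\begin{lemma}\label{lem:step}
Let $\ell\ge1$ and $\tau\ge1$, and suppose that $R_\ell(M)\lessapprox M^\tau$ for $M\ge1$. Then every $f\in\cS_N$ satisfies $\|f\|_{(\ell+1)}\lessapprox N^{T(\tau)}$.
\end{lemma}

\begin{proof}
We may assume $N\ge2$. We set $M:=N^{1/\tau}\le N$, so that $R_\ell(M)\lessapprox N$. Let $\chi$ be a smooth $\Z^d$-periodic function of mean one, supported in $\Z^d+[-\frac14,\frac14]^d$. Then $f$ is the average, over $u,v\in[0,1]^d$, of
\[
F(x):=\chi(Nx-u)\,\chi(Mx-v)\,f(x).
\]
It suffices to bound $\|F\|_{(\ell+1)}$ for fixed $u$ and $v$. We write $I_k:=Q_k^{N,u}$ for the small cubes and $Q_j:=Q_j^{M,v}$ for the large ones.

\emph{Reduction to one coefficient per small cube.} The function $y\mapsto\gamma(y)f((y+u+k)/N)$ has derivatives up to order $d+3$ bounded by $C$. Its Fourier series on $[-\frac12,\frac12]^d$ gives
\[
f(x)=\sum_{\nu\in\Z^d}c_{k,\nu}\,e^{2\pi i\nu\cdot(Nx-u)}\quad\text{on }I_k,\qquad |c_{k,\nu}|\le C(1+|\nu|)^{-d-3}.
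\]
We define
\[
P_\nu(x):=\chi(Nx-u)\,\chi(Mx-v)\,e^{2\pi i\nu\cdot(Nx-u)} .
\]
On $[0,1]^d$ this function vanishes outside the sets $I_k\cap Q_j$. Since $M\le N$, it satisfies $[P_\nu]_N\le C(1+|\nu|)^2$. Let $F_\nu$ equal $c_{k,\nu}P_\nu$ on each $I_k$, and zero elsewhere. Then $F=\sum_\nu F_\nu$ uniformly.

\emph{Representation of $F_\nu$.} We fix $\nu$ and take $\theta$ from Lemma~\ref{lem:random}. Each $Q_j$ meets at most $C(N/M)^d$ cubes $I_k$. Applying the lemma once for each $j$, we find random variables $a_j$ such that
\[
\E[a_je^{i\theta_k}]=c_{k,\nu}\quad\text{if }I_k\cap Q_j\ne\emptyset,\qquad
|a_j|\le\rho_\nu:=C(N/M)^q(1+|\nu|)^{-d-3}.
\]
Let $G$ be the random function equal to $a_je^{i\theta_k}P_\nu$ on each $I_k\cap Q_j$, and zero elsewhere. It takes values in a finite-dimensional space of continuous functions, and $\E G=F_\nu$.

We now fix a realization. Every point of the unit disc is the midpoint of two points of the unit circle, so $a_j=\frac{\rho_\nu}2(e^{i\varphi_j^+}+e^{i\varphi_j^-})$ with real $\varphi_j^\pm$. This is the outphasing device of Chireix \cite{Chi}. By hypothesis, there are real functions $g^\pm$ with $\|g^\pm\|_{(\ell)}\lessapprox N$ and $e^{ig^\pm}=e^{i\varphi_j^\pm}$ on $Q_j$. Hence, on all of $[0,1]^d$,
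\[
G=\frac{\rho_\nu}2\,P_\nu\,\bigl(e^{i(\theta+g^+)}+e^{i(\theta+g^-)}\bigr).
\]
Lemmas~\ref{lem:osc}(i) and~\ref{lem:random}(i) give $\|\theta+g^\pm\|_{(\ell)}\lessapprox N$. Lemma~\ref{lem:osc}(ii) then gives
\[
\|G\|_{(\ell+1)}\lessapprox N(N/M)^q(1+|\nu|)^{-d-1},
\]
uniformly in $\nu$ and in the realization. By convexity, $F_\nu=\E G$ satisfies the same bound. Summing over $\nu$ yields $\|F\|_{(\ell+1)}\lessapprox N(N/M)^q=N^{T(\tau)}$.
\end{proof}

\subsection{Approximation of H\"older functions}

\begin{lemma}\label{lem:holder}
Suppose that $\|f\|_{(L)}\lessapprox N^\tau$ for all $N\ge1$ and $f\in\cS_N$. If $r<\tau$, then $\cE(\Lip_r,\nN_\Sigma(W,L,K))\lessapprox K^{-r/(\tau-r)}$ for $K\ge2$ and $W\ge K^C$. If $r>\tau$, then $\cE(\Lip_r,\nN_\Sigma(\infty,L,K))=0$ for all large $K$.
\end{lemma}

\begin{proof}
Let $\varrho\in C_c^\infty(\R^d)$ have integral one and vanishing moments of orders $1,\dots,m$. For $f\in\Lip_r$, extended to $\R^d$ as in the definition, we set $\varrho_j:=2^{jd}\varrho(2^j\cdot)$ and $f_j:=f*\varrho_j$. The kernel $\varrho_j-\varrho_{j-1}$ and all its derivatives annihilate polynomials of degree at most $m$. Taylor's formula therefore gives
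\[
\|f-f_j\|_\infty\le C2^{-jr},\qquad f_0\in C\,\cS_1,\qquad f_j-f_{j-1}\in C2^{-jr}\cS_{2^j}.
\]
It follows that
\[
\|f_J\|_{(L)}\le C\sum_{j=0}^J(j+1)^C\,2^{j(\tau-r)} .
\]
By Proposition~\ref{prop:scale}, $f_J$ lies in the closure of $\nN_\Sigma(\infty,L,K)$ whenever the right-hand side is at most $K$. If $r>\tau$, this holds for all $J$ once $K$ is large. If $r<\tau$ and $K$ is large, the largest admissible $J$ satisfies $2^{-Jr}\lessapprox K^{-r/(\tau-r)}$. Bounded values of $K$ are covered by the zero network. Proposition~\ref{prop:width}, with $n=\lceil K^{\tau/(\tau-r)}\rceil$, gives the claim on the width.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We take $\Sigma=\{\sigma_\star\}$. The bound $\|f\|_{(\ell)}\lessapprox N^{\tau_\ell}$ on $\cS_N$ holds for $\ell=1$ by Lemma~\ref{lem:first}. It passes from $\ell$ to $\ell+1$ by \eqref{eq:phase} and Lemma~\ref{lem:step}. Lemma~\ref{lem:holder} concludes the proof.
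\end{proof}

\section{Lower bound}\label{sec:lower}

By \eqref{eq:hull}, each layer takes a convex hull. As in \cite{LL}, we bound the entropy of a convex hull through its Gaussian complexity. We do so after removing the coarse scales. What remains of a Lipschitz neuron is then small, which shortens the integral in \eqref{eq:SD} and gives the gain over \eqref{eq:rad}.

Let $\Pi_j$ be the orthogonal projection of $L^2([0,1]^d)$ onto the functions that are affine on each dyadic cube of side $2^{-j}$. Its rank is $(d+1)2^{jd}$. Every $1$-Lipschitz function satisfies $\|f-\Pi_jf\|_2\le2^{-j}$.

\begin{lemma}\label{lem:entropy}
Let $0\le p<2$, $\mu>0$, $K\ge2$ and $1\le A\le C_0K$. Let $\cD$ be a subset of the unit ball of $L^2$ such that
\[
H(\cD,\eps)\le C_0\,\eps^{-p}\log(K/\eps)\quad(0<\eps\le1),\qquad
\|f-\Pi_jf\|_2\le A2^{-j\mu}\quad(f\in\cD,\ j\ge0).
\]
We set $\eta:=1-p/2$ and $\tau:=q+\mu\eta$. Then, with $C=C(d,p,\mu,C_0)$,
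\[
H(\conv\cD,\eps)\le C\,(A^\eta/\eps)^{d/\tau}\log(K/\eps)\qquad(0<\eps\le1).
\]
\end{lemma}

\begin{proof}
Let $\cF:=\conv\cD$, $\Lambda:=\log(K/\eps)$ and $\eps_j:=A^\eta2^{-j\tau}$. Let $J$ be the least integer with $\eps_J\le\eps/3$. Then $2^{Jd}\le C(A^\eta/\eps)^{d/\tau}$ and $J\le C\Lambda$. For $0\le j\le J$, Dudley's inequality gives
\[
\cG\bigl((I-\Pi_j)\cF\bigr)=\cG\bigl((I-\Pi_j)\cD\bigr)
\le C\int_0^{\min\{1,A2^{-j\mu}\}}t^{-p/2}\sqrt{\log(K/t)}\,dt
\le C\eps_j2^{jq}\sqrt\Lambda .
\]
By Sudakov's inequality,
\begin{equation}\label{eq:tail}
H\bigl((I-\Pi_j)\cF,\eps_j\bigr)\le C2^{jd}\Lambda .
\end{equation}
We now cover each term of the decomposition
\[
f=\Pi_0f+\sum_{j=0}^{J-1}\Pi_{j+1}(I-\Pi_j)f+(I-\Pi_J)f .
\]
At radius $\eps_J$, the first term has entropy at most $C\Lambda$ and the last one at most $C2^{Jd}\Lambda$. By \eqref{eq:tail}, the $j$-th middle term lies in a union of $\exp(C2^{jd}\Lambda)$ balls of radius $\eps_j$, in a space of dimension at most $C2^{jd}$. Each such ball is covered by $\exp(C2^{jd}(J-j))$ balls of radius $2^{j-J}\eps_J$. The radii of all the terms add up to at most $3\eps_J\le\eps$. Hence
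\[
H(\cF,\eps)\le C\sum_{j=0}^J2^{jd}(\Lambda+J-j)\le C2^{Jd}\Lambda.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
Let $a\ge0$ and $\tau>r$. Suppose that $H(B_L(\Sigma^K),\eps)\le C(K^a/\eps)^{d/\tau}\log(K/\eps)$ for all $K\ge2$ and $0<\eps\le1$. Then
\[
\cE\bigl(\Lip_r,\nN_\Sigma(\infty,L,K)\bigr)\gtrapprox K^{-(1+a)r/(\tau-r)} .
\]
\end{lemma}

\begin{proof}
We use the classical bound $H(\Lip_r,\eps)\ge c\,\eps^{-d/r}$ for small $\eps$. It follows by placing $n^d$ disjoint bumps of height $cn^{-r}$ on a grid, with $\exp(cn^d)$ sign patterns that pairwise differ in a fixed proportion of places; see \cite[Section 4]{MTD}. If the approximation error is less than such an $\eps$, then Proposition~\ref{prop:scale} gives
\[
c\,\eps^{-d/r}\le H(\Lip_r,2\eps)\le H\bigl(B_L(\Sigma^K),\eps/K\bigr)\le C(K^{1+a}/\eps)^{d/\tau}\log(K^2/\eps).
\]
This is false for $\eps=\bigl(C_1K^{1+a}(\log K)^{\tau/d}\bigr)^{-r/(\tau-r)}$ if $C_1$ is a large enough constant.
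\end{proof}

From now on, $B_\ell$ and $\cD_\ell$ refer to the family $\Sigma^K$. Let $H_\infty(\Sigma^K,\eps)$ be the entropy of this family in the uniform norm on $[-1,1]$. Since the activations are $1$-Lipschitz, \eqref{eq:hull} gives
\begin{equation}\label{eq:dict}
H(\cD_{\ell+1},2\eps)\le\log4+H_\infty(\Sigma^K,\eps)+H(B_\ell,\eps).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $\sigma\in\cA$ and $\lambda,\lambda'\ge1$, we have $|\sigma_\lambda-\sigma_{\lambda'}|\le2|\lambda-\lambda'|$ on $[-1,1]$. Hence $H_\infty(\Sigma^K,\eps)\le\log|\Sigma|+C\log(K/\eps)$. Since $B_0$ is finite-dimensional, \eqref{eq:dict} shows that $\cD_1$ satisfies the hypotheses of Lemma~\ref{lem:entropy} with $p=0$ and $\mu=A=1$. This proves the case $\ell=1$ of
\begin{equation}\label{eq:ent}
H(B_\ell,\eps)\le C\eps^{-d/\tau_\ell}\log(K/\eps)\qquad(0<\eps\le1).
\end{equation}
Suppose that \eqref{eq:ent} holds for $\ell$. By \eqref{eq:dict}, the lemma applies to $\cD_{\ell+1}$ with $p=d/\tau_\ell<2$ and $\mu=A=1$. It returns the exponent $\tau=q+1-q/\tau_\ell=\tau_{\ell+1}$. Thus \eqref{eq:ent} holds for $\ell=L$, and we conclude by Lemma~\ref{lem:compare} with $a=0$.
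\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
(i) The derivative of $\sigma_\lambda$ has the same variation as $\sigma'$. On $[-1,1]$, we can therefore write $\sigma_\lambda(t)$ as an affine function plus $\int(t-u)_+\,d\nu(u)$, where the total variation of $\nu$ is at most $C$. For $g\in B_0$, the function $(g-u)_+$ is $1$-Lipschitz, and it is affine on all but $C2^{j(d-1)}$ dyadic cubes of side $2^{-j}$. Hence $\|f-\Pi_jf\|_2\le C2^{-3j/2}$ for $f\in\cD_1$.

Lemma~\ref{lem:entropy}, with $p=0$ and $\mu=3/2$, now gives \eqref{eq:ent} for $\ell=1$ with $\tau_1^+$ in place of $\tau_1$. The same induction as above gives it with $\tau_\ell^+$ for every $\ell$, and Lemma~\ref{lem:compare} applies.

(ii) The functions $\sigma_\lambda'=\sigma'(\lambda\,\cdot)$ have $\alpha$-H\"older seminorm at most $CK^\alpha$. By the chain rule, each layer adds at most $CK^\alpha$ to the $\alpha$-H\"older seminorm of the gradient. Hence $\|f-\Pi_jf\|_2\le CK^\alpha2^{-j(1+\alpha)}$ for $f\in\cD_L$.

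We repeat the proof of Theorem~\ref{thm:main}(ii), but in the last step we use $\mu=1+\alpha$ and $A=CK^\alpha$. In that step $\eta=\tau_L-q=1/S_L$, so we obtain
\[
H(B_L,\eps)\le C(K^a/\eps)^{d/(\tau_L+a)}\log(K/\eps).
\]
Lemma~\ref{lem:compare} concludes the proof.
\end{proof}

\begin{remark}[Sines with adjustable frequency]\label{rem:sine}
Both bounds of Theorem~\ref{thm:main} also hold for the family $\Sigma=\{t\mapsto\sin(\lambda t)/\lambda:\lambda>0\}$. Section~\ref{sec:upper} uses $\sigma_\star$ only through Lemma~\ref{lem:osc}. For this family, that lemma follows from $\|\sin g\|_{(\ell+1)}\le\|g\|_{(\ell)}$ and from the limit $\lambda\to0$. The lower bound needs only $H_\infty(\Sigma^K,\eps)\le C\log(K/\eps)$. This holds because the functions are Lipschitz in $\lambda$ on $[-1,1]$ and are at most $\eps$ in modulus for $\lambda\ge1/\eps$.
\end{remark}

\section{Bounds for trainable activation functions}\label{sec:train}

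In this section $\Sigma=\cA$. For $d\ge2$, the power of $N$ in Lemma~\ref{lem:first} cannot be lowered, as Appendix~\ref{app} shows. However, Lemma~\ref{lem:step} needs the phases only modulo $2\pi$. It is then enough to realize \emph{most} patterns of phases, and this is cheaper.

\begin{lemma}\label{lem:radon}
For $\Sigma=\cA$, we have $R_1(M)\lessapprox M^{(d+1)/2}$.
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives
\[
\gamma(y)=\int_{S^{d-1}}\kappa_w(w\cdot y)\,dw,\qquad
\kappa_w(t):=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\hat\gamma(\rho w)\,\rho^{d-1}e^{i\rho t}\,d\rho .
\]
Uniformly in $w$, we have $|\kappa_w''|\le C$ and, after two integrations by parts, $|\kappa_w'(t)|\le C(1+|t|)^{-2}$.

We fix $v$ and let $\mathcal J$ be the set of $j$ with $Q_j^{M,v}\ne\emptyset$. For $c\in[-\pi,\pi)^{\mathcal J}$, we define
\[
g_c(x):=\sum_{j\in\mathcal J}c_j\gamma(Mx-v-j),\qquad
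h_w(t):=\sum_{j\in\mathcal J}c_j\,\kappa_w\bigl(Mt-w\cdot(v+j)\bigr).
\]
Then $g_c(x)=\int_{S^{d-1}}h_w(w\cdot x)\,dw$. Each $h_w-h_w(0)$ is, after rescaling, an admissible activation, so
\begin{equation}\label{eq:ridge}
\|g_c\|_{(1)}\le\pi+\sqrt d\int_{S^{d-1}}\sup_{|t|\le\sqrt d}|h_w'(t)|\,dw .
\end{equation}

Let the $c_j$ be independent and uniform. A slab of unit thickness contains at most $CM^{d-1}$ points of $\mathcal J$, and therefore $\sum_j\kappa_w'(Mt-w\cdot(v+j))^2\le CM^{d-1}$. By Hoeffding's inequality, $h_w'(t)$ is sub-Gaussian with variance parameter $CM^{d+1}$. Since $|h_w''|\le CM^{d+2}$, the supremum in \eqref{eq:ridge} is within $C$ of the maximum over a grid of mesh $M^{-d-2}$. Its expectation is thus at most $CM^{(d+1)/2}\sqrt{\log(2M)}$.

By Markov's inequality, we have $\|g_c\|_{(1)}\lessapprox M^{(d+1)/2}$ for all $c$ in a set $U$ of probability at least $2/3$. We regard $U$ as a subset of the torus $(\R/2\pi\Z)^{\mathcal J}$. For any $\varphi$ in this torus, the sets $U$ and $\varphi-U$ must meet. Hence $\varphi=c+c'$ modulo $2\pi$ for some $c,c'\in U$, and $g=g_c+g_{c'}$ has the required phases.
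\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
For the upper bound, by Lemma~\ref{lem:holder} it suffices to show that $\|f\|_{(L)}\lessapprox N^\tau$ on $\cS_N$. For $L\ge2$, this follows from Lemma~\ref{lem:radon} by repeated use of Lemma~\ref{lem:step} and \eqref{eq:phase}. For $L=1$ and $d\ge2$, it is Lemma~\ref{lem:first}. For $L=d=1$, it holds because $(f-f(0))/N\in\cA$.

For the lower bound, we have $\cA^K=\cA$ and $H_\infty(\cA,\eps)\le C/\eps$ by \cite{KT}. Lemma~\ref{lem:entropy} applies to $\cD_1$ with $p=\mu=A=1$, and gives \eqref{eq:ent} for $\ell=1$ with $\tau_1^-$ in place of $\tau_1$. Since $\tau_\ell^-\le\tau_1^-\le d$, the term $C/\eps$ in \eqref{eq:dict} is at most $C\eps^{-d/\tau_\ell^-}$. The induction of Section~\ref{sec:lower} therefore gives \eqref{eq:ent} with $\tau_\ell^-$ for every $\ell$. Lemma~\ref{lem:compare} proves the claim for $L\ge2$ and for $d=1$. The remaining case is Proposition~\ref{prop:shallow}.
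\end{proof}

\section{Conclusions}

Under a norm constraint, the activation function changes the exponent of the approximation error. We have found the best exponent at each depth, both for a fixed activation and for trainable ones. In both cases it is strictly smaller than the exponent allowed by the Rademacher bound, and the usual activations do not attain it.

We have not determined the exact logarithmic factors, the behavior at the critical smoothness, or the smallest sufficient width. We also do not know whether the single activation $\sin t$ is optimal for $L\ge2$ and $r\le\tau_L-1$. By Theorem~\ref{thm:sub}(ii) it is not optimal for $\tau_L-1<r<\tau_L$, although it becomes optimal once its frequency is adjustable (Remark~\ref{rem:sine}).

\appendix
\section{Shallow networks with trainable activation functions}\label{app}

For one hidden layer and $d\ge2$, the entropy bound is not sharp. The obstruction is a function made of one thin oscillating slab in each direction. A neuron correlates with essentially only one of these slabs, whatever its activation.

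\begin{proposition}\label{prop:shallow}
If $d\ge2$ and $0<r<q+1$, then $\cE(\Lip_r,\nN_\cA(\infty,1,K))\gtrapprox K^{-r/(q+1-r)}$.
\end{proposition}

\begin{proof}
We fix nonzero real functions $\zeta\in C_c^\infty((0,1)^d)$ and $\Psi\in C_c^\infty((-1,1))$. For large $N$, let $\Omega$ be a maximal $1/N$-separated subset of $S^{d-1}$, so that $|\Omega|\asymp N^{d-1}$. We draw independent uniform signs $\xi_w$ and independent uniform $t_w\in[-d,d]$, and set
\[
h:=\sum_{w\in\Omega}\xi_wh_w,\qquad h_w(x):=\zeta(x)\,\Psi^{(d+1)}\bigl(N(w\cdot x-t_w)\bigr).
\]

\emph{Correlation with a network.} Every element of $\cD_1$ is bounded by $1$ and has the form $\rho(w'\cdot x)$, with $w'\in S^{d-1}$ and $\rho$ $1$-Lipschitz. Let $s_w$ be the sine of the angle between $w$ and $w'$. We claim that
\[
\Bigl|\int h_w(x)\rho(w'\cdot x)\,dx\Bigr|\le CN^{-2}(1+Ns_w)^{-d}.
\]
If $Ns_w\ge1$, we first integrate by parts $d$ times along a unit vector $e\perp w'$ with $e\cdot w=s_w$. The derivatives fall only on $\zeta$, and we gain $(Ns_w)^{-d}$. In all cases we then integrate by parts once along $w$, which gains $N^{-1}$. The remaining integrand is bounded and is supported in a set of measure at most $C/N$. This proves the claim.

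At most $C2^{i(d-1)}$ directions $w\in\Omega$ satisfy $Ns_w\le2^i$, so $\sum_w(1+Ns_w)^{-d}\le C$. By Proposition~\ref{prop:scale}, every realization of $h$ satisfies
\begin{equation}\label{eq:corr}
|\langle h,\phi\rangle|\le CKN^{-2}\qquad\text{for all }\phi\in\nN_\cA(\infty,1,K).
\end{equation}

\emph{Size of $h$.} For fixed $x$ and $\bs$, the quantity $N^{-|\bs|}\partial^\bs h(x)$ is a sum of independent, centered, bounded variables. Each is nonzero with probability at most $C/N$, so the total variance is at most $CN^{d-2}$. We apply Bernstein's inequality on a grid of mesh $N^{-d}$, and use the deterministic bounds $|\partial^\bs h|\le CN^{|\bs|+d-1}$ between grid points. Since $d\ge2$, we find that, with probability at least $1-N^{-3d}$,
\begin{equation}\label{eq:sup}
\|\partial^\bs h\|_\infty\le CN^{|\bs|+q-1}\log N\qquad\text{for }|\bs|\le m+1 .
\end{equation}
Moreover, $\E\|h\|_2^2=\sum_w\E\|h_w\|_2^2\ge cN^{d-2}$, while $\|h\|_2^2\le CN^{2d}$ always. Hence some realization satisfies both \eqref{eq:sup} and $\|h\|_2\ge cN^{q-1}$.

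\emph{Conclusion.} By \eqref{eq:sup}, the function $f:=cN^{1-q-r}h/\log N$ belongs to $\Lip_r$. By \eqref{eq:corr}, every $\phi\in\nN_\cA(\infty,1,K)$ satisfies
\[
\|f-\phi\|_\infty\ge\frac{\langle f-\phi,h\rangle}{\|h\|_2}\ge\frac{cN^{-r}}{\log N}-CKN^{-q-1}.
\]
We conclude by choosing $N^{q+1-r}=C_1K\log K$ with a large constant $C_1$.
\end{proof}

\end{document}
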